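\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{a4}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bs}{{\boldsymbol{\sigma}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\title{Square-root stability of linearized optimal transport in the plane using multiple references}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized optimal transport represents a probability measure by its optimal transport map from a reference measure. For a uniform reference on a convex body, this representation is H\"older continuous in $W_2$ with sharp exponent $1/3$. We show that, in the plane, multiple references remove this barrier. For every resolution $\eps$ we construct polynomially many (in $1/\eps$) absolutely continuous references whose root-mean-square embedding distance $d$ satisfies
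\[
W_2^2\le d^2\le C\log^6(1/\eps)\,W_1+\eps
\]
for all probability measures on a fixed square. Down to scale $\eps$, and up to the logarithm, this gives the exponent $1/2$, which no family of references can exceed. Many references are necessary: for any $N$ absolutely continuous references, two measures within $W_2$-distance $\eps$ are embedded at least $\frac18N^{-1/6}\eps^{1/3}$ apart. For data sets of size polynomial in $1/\eps$, the worst-case number of references needed is $1/\eps$ up to logarithmic factors. We also determine, up to logarithmic factors, the best distortion on images with sufficiently many gray levels.
\end{abstract}

\section{Introduction}

We study how well linear features can preserve the geometry of probability measures. Images and point clouds are naturally modeled as measures and compared in the Wasserstein distance, whereas most learning algorithms expect vectors in a Hilbert space. An embedding used for learning should keep distant measures apart and close measures together. The second property is what allows a classifier to tolerate noise and deformation.

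Linearized optimal transport (LOT) \cite{wang13} fixes a reference measure $\sigma$ and uses the embedding
\[
\mu\mapsto T_\sigma^\mu\in L^2(\sigma),
\]
where $T_\sigma^\mu$ is the optimal transport map from $\sigma$ to $\mu$. It never decreases the distance $W_2$. It preserves $W_2$ on the shifts and scalings of a template \cite{moosmueller20}, and on shears that are suitably aligned with the reference \cite{khurana22}. For general measures one has to ask by how much it can increase distances.

This question has received much attention. The H\"older exponent of LOT is at most $1/2$ \cite{gigli11,merigot20}. For regular references on a convex body and targets in a compact set, a dimension-dependent exponent follows from \cite{berman21}. It was improved to $2/15$ in \cite{merigot20} and to $1/6$ in \cite{delalande23}, and M\'erigot obtained the sharp exponent $1/4$ with respect to $W_1$ (see the accounts in \cite{letrouitmerigot26,openai26}). With respect to $W_2$, Letrouit \cite{letrouit25} conjectured the exponent $1/2$ for the uniform reference on a convex body. This was disproved in \cite{openai26}, where the sharp exponent is shown to be $1/3$.

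All of these results concern one reference. Khurana, Kannan, Cloninger and Moosm\"uller \cite{khurana22} proposed to concatenate the embeddings from $N$ references, and found that this lowers the test error on sheared images. Their theoretical gain is a factor $\sqrt N$ in the separation of two classes. That factor comes from adding $N$ squared norms, and it disappears when the features are normalized. This leaves open whether several references can achieve something that no single reference can, and how many it would take.

We answer these questions for measures on a square in $\RR^2$, the setting of images. First, we construct random references for which the normalized embedding has exponent $1/2$, even with respect to $W_1$, up to a logarithmic factor and down to any pre-specified resolution $\eps$ (Section~\ref{sec:upper}). The references depend on $\eps$ but not on the data, the features are exact optimal transport maps, and the measures need no regularity. Second, we prove a lower bound for arbitrary absolutely continuous references (Section~\ref{sec:lower}). It shows that a bounded number of references cannot beat the exponent $1/3$, even if they are adapted to $\eps$, and that about $1/\eps$ references are needed for the square root. Third, we apply both results to pixel images and to binary classification (Section~\ref{sec:applications}). The two main proofs are in the appendices.

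\section{Background from optimal transport}

Let $\Omega=[-1,1]^2$, and let $\cP(\Omega)$ be the set of Borel probability measures on $\Omega$. For $p\in\{1,2\}$, the Wasserstein distance is
\[
W_p(\mu,\nu)=\min_\pi\Big(\int|x-x'|^p\,d\pi(x,x')\Big)^{1/p},
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. We have $W_1\le W_2$. The letter $C$ denotes absolute constants, which may change from line to line.

By a \emph{reference} we mean an absolutely continuous probability measure $\sigma$ on $\RR^2$ with finite second moment. We write $\|f\|_\sigma^2=\int|f|^2\,d\sigma$.

\begin{theorem}[Brenier \cite{brenier91,villani09}]
Let $\sigma$ be a reference and $\mu\in\cP(\Omega)$. The optimal coupling of $\sigma$ and $\mu$ for the quadratic cost is unique. It is induced by a map $T_\sigma^\mu$ that is the gradient of a convex function.
\end{theorem}

In particular, on a set of full $\sigma$-measure,
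\begin{equation}\label{eq:monotone}
\ip{T_\sigma^\mu(y')-T_\sigma^\mu(y)}{y'-y}\ge0 .
\end{equation}
If $\mu$ has finite support, the convex function can be taken to be a maximum of affine functions, one for each atom of $\mu$, with that atom as its gradient. The map $\mu\mapsto T_\sigma^\mu$ is continuous from $\cP(\Omega)$ to $L^2(\sigma)$ \cite[Corollary 5.23]{villani09}.

\subsection{Embeddings with multiple references}

We use the product embedding of \cite[Section 5]{khurana22}, normalized so that the scale of the features does not grow with $N$.

\begin{definition}
For references $\bs=(\sigma_1,\dots,\sigma_N)$, let
\[
F_\bs(\mu)=N^{-1/2}\big(T_{\sigma_1}^\mu,\dots,T_{\sigma_N}^\mu\big)\in L^2(\sigma_1)\oplus\dots\oplus L^2(\sigma_N).
\]
The induced distance $d_\bs$ is given by
\[
d_\bs(\mu,\nu)^2=\|F_\bs(\mu)-F_\bs(\nu)\|^2=\frac1N\sum_{i=1}^N\|T_{\sigma_i}^\mu-T_{\sigma_i}^\nu\|_{\sigma_i}^2 .
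\]
\end{definition}

Each pair $(T_{\sigma_i}^\mu,T_{\sigma_i}^\nu)$ couples $\mu$ and $\nu$, so $W_2\le d_\bs$. In the other direction, \cite{openai26} proves that
\begin{equation}\label{eq:third}
\|T_\sigma^\mu-T_\sigma^\nu\|_\sigma\le C\,W_2(\mu,\nu)^{1/3},\qquad\mu,\nu\in\cP(\Omega),
\end{equation}
when $\sigma$ is uniform on $\Omega$. We use \eqref{eq:third} only for comparison.

\section{Square-root stability with random references}\label{sec:upper}

Our references are nested clusters. Each cluster consists of two much smaller ones, which are offset in a random direction and share its mass in a random proportion.

\begin{definition}[Random cluster reference]\label{def:reference}
Fix a depth $k\ge1$ and a ratio $0<\eta\le1/8$, and put $\alpha=(k+2)^{-2}$. Fix also a closed equilateral triangle $K_\emptyset\supset\Omega$, whose sides have unit normals $\theta_{-2},\theta_{-1},\theta_0$.

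For $j=1,\dots,k$, draw $\theta_j$ uniformly among the unit vectors $\theta$ such that the line $\RR\theta$ makes an angle of at least $\alpha$ with each of the lines $\RR\theta_{-2},\dots,\RR\theta_{j-1}$. Independently, draw $u_1,\dots,u_k$ independently and uniformly from $(0,1)$. Given these parameters, $\sigma$ is the law of
\[
\sum_{j=1}^k\eta^j\xi_j\theta_j+\eta^{k+1}U,
\]
where $\xi_1,\dots,\xi_k,U$ are independent, $\xi_j$ equals $0$ with probability $u_j$ and $1$ otherwise, and $U$ is uniform on the unit disc.
\end{definition}

Thus $\sigma$ has a piecewise constant density, supported on $2^k$ discs. The following is our main result.

\begin{theorem}[Square-root stability]\label{thm:main}
There is an absolute constant $C_0$ with the following property. For each $0<\eps\le1/4$ there are $k$ and $\eta$ such that, for independent random cluster references $\sigma_1,\dots,\sigma_N$, the inequalities
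\begin{equation}\label{eq:main}
W_2(\mu,\nu)^2\le d_\bs(\mu,\nu)^2\le C_0\log^6(1/\eps)\,W_1(\mu,\nu)+\eps
\end{equation}
hold in each of the following senses.
\begin{enumerate}
\item (In expectation) For all $N\ge1$ and $\mu,\nu\in\cP(\Omega)$, they hold with $\EE\,d_\bs^2$ in place of $d_\bs^2$.
\item (On data sets) For all $N\ge1$ and $\mu,\nu\in\cP(\Omega)$, they hold with probability at least $1-e^{-N\eps/16}$. Hence, if $N\ge48\eps^{-1}\log n$, they hold for all pairs from any given $n$ measures in $\cP(\Omega)$ with probability at least $1-1/n$.
\item (Uniformly) If $N\ge\eps^{-C_0}$, then with probability at least $1-\eps$ they hold for all $\mu,\nu\in\cP(\Omega)$ simultaneously.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{example}[Three atoms]
The sharpness of \eqref{eq:third} is shown in \cite{openai26} by the following pair. For $0<a<1/2$, both measures put mass $(1-a)/2$ at each of $(\pm1,0)$. The remaining mass $a$ is at the origin for $\mu$ and at $(0,a/2)$ for $\nu$. Then $W_1(\mu,\nu)=a^2/2$, while the squared LOT distance for the uniform reference is at least $a/4$. With $\eps=a^2$, the references of Theorem~\ref{thm:main} give a squared distance of at most $Ca^2\log^6(1/a)$.
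\end{example}

\noindent{\bf Outline of the proof.} For small $\eta$, the optimal map essentially cuts $\mu$ at its $u_1$-quantile in direction $\theta_1$, cuts both parts at their $u_2$-quantiles in direction $\theta_2$, and so on. Moving a little mass across one cut shifts that cut, which disturbs both parts and may shift later cuts. A direct estimate loses a constant factor at each level. Since $k$ is of order $\log(1/\eps)$, this would cost a power of $\eps$.

We avoid this loss by following the disturbance along the boundaries of the cells. In the plane, the expected length that a random cut adds to the disturbed boundary is at most the expected length it removes, up to an error that is small near the source of the disturbance. This is inequality \eqref{eq:angle} below. Disturbances that travel far are therefore rare. Their cost is controlled by area, because no cell is very thin.

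\medskip
\noindent{\bf Related constructions.} Transport by recursive quantile cuts was studied by Nurbekyan, Iannantuono and Oberman \cite{nurbekyan20}; see also \cite{negrini23,genest25}. Cuts with a random direction and a random quantile were analyzed for nearest neighbor search by Dasgupta and Sinha \cite{dasgupta15}. Separating the directions of the cuts in order to keep cells fat is an idea of de Berg, Onak and Sidiropoulos \cite{deberg13}. The use of separated scales to obtain a recursive map from optimal maps follows Carlier, Galichon and Santambrogio \cite{carlier10}.

Random hierarchical partitions of the domain are known to give embeddings and simultaneous couplings that approximate $W_1$ on a grid within a logarithmic factor \cite{charikar02,indyk03,li19}. Those constructions are not given by optimal transport maps. What Theorem~\ref{thm:main} adds is that LOT itself attains the square root, through the choice of references alone.

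\section{Number of references for a pre-specified resolution}\label{sec:lower}

We now show that neither the exponent in Theorem~\ref{thm:main} nor the use of many references can be improved upon. For an integer $g\ge1$, let $G_g=\Omega\cap g^{-1}\mathbb Z^2$.

\begin{theorem}[Lower bound for arbitrary references]\label{thm:lower}
Let $g,N\ge1$ be integers. There is a set of at most $12g$ probability measures on $G_g$, depending only on $g$ and $\min\{N,g\}$, with the following property. For any references $\sigma_1,\dots,\sigma_N$, two measures $\mu,\nu$ in the set satisfy
\[
d_\bs(\mu,\nu)^2\ge\frac1{32g}\qquad\text{and}\qquad W_p(\mu,\nu)\le\frac1g\min\Big\{1,\frac Ng\Big\}^{1/p},\quad p=1,2 .
\]
Each measure in the set has at most three atoms, whose masses are multiples of $1/(4g)$ and at most $1/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The test measures are versions of the two-atom example of \cite{merigot20} and the three-atom example of \cite{openai26}. The new point is that they work for all references, with explicit dependence on $N$.

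Define the best modulus of continuity available with $N$ references by
\[
\omega_{N,p}(\eps)=\inf_{\sigma_1,\dots,\sigma_N}\ \sup\big\{d_\bs(\mu,\nu):\mu,\nu\in\cP(\Omega),\ W_p(\mu,\nu)\le\eps\big\}.
\]

\begin{corollary}\label{cor:modulus}
Let $0<\eps\le1/4$ and $p\in\{1,2\}$. Then
\begin{align*}
\omega_{N,p}(\eps)&\ge\tfrac18\max\big\{\eps^{1/2},\,(\eps^p/N)^{1/(2p+2)}\big\}&&\text{for all }N\ge1,\\
\omega_{N,p}(\eps)&\le C\eps^{1/2}\log^3(1/\eps)&&\text{for }N\ge\eps^{-C_0}.
\end{align*}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $g=\lceil\min\{\eps^{-1},(N\eps^{-p})^{1/(p+1)}\}\rceil$ for the first bound. The second is part 3 of Theorem~\ref{thm:main}.
\end{proof}

Together with \eqref{eq:third}, this shows that $\omega_{N,2}(\eps)$ has order $\eps^{1/3}$ for each fixed $N$. The references in the definition of $\omega_{N,p}$ may depend on $\eps$, so the passage from $1/3$ to $1/2$ cannot be achieved by tuning a bounded number of them.

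\begin{corollary}\label{cor:number}
Let $0<\eps\le1/64$. There is a set of at most $\eps^{-2}$ measures in $\cP(\Omega)$ such that, for every $\Lambda>0$, any $N$ references satisfying $d_\bs^2\le\Lambda W_1+\eps$ on this set have
\[
N\ge2^{-13}(\Lambda\eps)^{-1}.
\]
\end{corollary}
\begin{proof}
Put $g=\lfloor1/(64\eps)\rfloor\ge1/(128\eps)$, and take the union over $N$ of the sets in Theorem~\ref{thm:lower}. It has at most $12g^2$ elements. The hypothesis gives $1/(32g)\le\Lambda N/g^2+1/(64g)$, so $N\ge g/(64\Lambda)$.
\end{proof}

Hence the number of references in part 2 of Theorem~\ref{thm:main} is optimal up to logarithmic factors, for data sets whose size is at least $\eps^{-2}$ and polynomial in $1/\eps$.

\begin{remark}
Letting $g\to\infty$ in Theorem~\ref{thm:lower} shows that no finite family of references satisfies \eqref{eq:main} without an additive term.
\end{remark}

\begin{remark}
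We do not know whether $\eps^{-1}$ references, up to logarithmic factors, also suffice in part 3 of Theorem~\ref{thm:main}. Our proof gives a large power of $1/\eps$. We also do not know whether Theorem~\ref{thm:main} extends to dimensions three and higher, since Lemmas~\ref{lem:fat} and \ref{lem:key} use planar geometry.
\end{remark}

\section{Images and binary classification}\label{sec:applications}

On pixel images the additive term in \eqref{eq:main} can be absorbed, and the embedding becomes bi-Lipschitz. Let $\mathcal I_{g,Q}$ be the set of probability measures on $G_g$ obtained by normalizing a nonzero array of intensities in $\{0,1,\dots,Q\}$.

\begin{corollary}[Distortion on images]\label{cor:images}
Let $g\ge2$ and $Q\ge1$ be integers.
\begin{enumerate}
\item There are $N\le(gQ)^C$ references such that, for all $\mu,\nu\in\mathcal I_{g,Q}$,
\[
W_2(\mu,\nu)\le d_\bs(\mu,\nu)\le C\sqrt g\,\log^3(gQ)\,W_2(\mu,\nu).
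\]
\item If $Q\ge2g$, then for any $N$ references there are $\mu\ne\nu$ in $\mathcal I_{g,Q}$ with
\[
d_\bs(\mu,\nu)\ge\tfrac16\max\big\{\sqrt g,\ g/\sqrt N\big\}\,W_2(\mu,\nu).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Two different elements of $\mathcal I_{g,Q}$ differ at some pixel by at least $Q^{-2}(2g+1)^{-4}$. Their $W_1$-distance is therefore at least $\eps:=g^{-1}Q^{-2}(2g+1)^{-4}$. On $G_g$ we have $|x-x'|\le g|x-x'|^2$, so $W_1\le gW_2^2$. The first claim now follows from part 3 of Theorem~\ref{thm:main}. The second follows from Theorem~\ref{thm:lower}, whose test measures lie in $\mathcal I_{g,2g}$.
\end{proof}

For $Q=2g$, say, every single reference has distortion at least $g/6$, while the best distortion with multiple references is $\sqrt g$ up to logarithmic factors.

Finally, we return to supervised learning. Call two classes $\mathcal Q_1,\mathcal Q_2\subset\cP(\Omega)$ \emph{linearly separated at level} $\delta>0$ if some unit vector $\phi$ satisfies $\ip{\phi}{F_\bs(\nu_1)-F_\bs(\nu_2)}\ge\delta$ for all $\nu_1\in\mathcal Q_1$ and $\nu_2\in\mathcal Q_2$.

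\begin{corollary}[Robust separation]
Let $0<t\le1$ and $\eps=t^2/8$, and let $\bs$ satisfy \eqref{eq:main} on all of $\cP(\Omega)$. Put
\[
r=\frac{t^2}{8C_0\log^6(8/t^2)} .
\]
If two classes are linearly separated at level $\delta+t$, then their $W_1$-neighborhoods of radius $r$ in $\cP(\Omega)$ are linearly separated at level $\delta$, by the same vector. In particular, this holds for the balls of radius $r$ around any two templates with $W_2(\mu_1,\mu_2)\ge\delta+t$.
\end{corollary}
\begin{proof}
By \eqref{eq:main}, a perturbation of size $r$ moves $F_\bs$ by at most $\sqrt{2\eps}=t/2$. Two templates are linearly separated at level $d_\bs(\mu_1,\mu_2)\ge W_2(\mu_1,\mu_2)$.
\end{proof}

The ball around $\mu_i$ contains $h_\sharp\mu_i$ for every measurable $h:\Omega\to\Omega$ with $\int|h(x)-x|\,d\mu_i\le r$. No compatibility between $h$ and the references is needed. The same argument based on \eqref{eq:third} allows perturbations of order $t^3$, measured in $W_2$.

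\appendix

\section{Proof of the stability theorem}\label{app:upper}

We first prove stability for recursive quantile cuts of finitely supported measures. We then transfer it to optimal maps with arbitrary targets by sampling.

For a binary word $v$ of length $|v|\le k$, let $S_v$ be the union of the discs in Definition~\ref{def:reference} for which $(\xi_1,\dots,\xi_{|v|})=v$. If $|v|=j-1$, $y\in S_{v0}$ and $y'\in S_{v1}$, then
\begin{equation}\label{eq:clusters}
\big|\eta^{-j}(y'-y)-\theta_j\big|\le\frac{2\eta}{1-\eta}\le3\eta<1 .
\end{equation}
In particular, the discs are disjoint. The masses $m_v=\sigma(S_v)$ satisfy $m_{v0}=u_jm_v$ and $m_{v1}=(1-u_j)m_v$. Therefore
\begin{equation}\label{eq:mstar}
m_*:=\max_{|v|=k}m_v=\prod_{j=1}^k\max\{u_j,1-u_j\}\qquad\text{satisfies}\qquad\EE\,m_*=(3/4)^k .
\end{equation}

Let $\cF_j$ be the $\sigma$-algebra generated by $(\theta_i,u_i)_{1\le i\le j}$. The directions excluded in the choice of $\theta_j$ form a fraction at most $2\alpha(k+2)/\pi\le1/(k+1)$ of the circle. So, given $\cF_{j-1}$, the density of $\theta_j$ with respect to the uniform law is at most
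\[
\kappa:=1+1/k\le2 .
\]

\subsection{Quantile trees}

Let $\zeta$ be a nonnegative measure on a finite totally ordered set, and let $t\ge0$. Define its \emph{lower} and \emph{upper parts at mass $t$} by
\[
\zeta^-(\{x\})=\min\{\zeta(\preceq x),t\}-\min\{\zeta(\prec x),t\},\qquad\zeta^+=\zeta-\zeta^- .
\]
Here $\zeta(\prec x)$ is the mass of the points preceding $x$. Both parts are continuous and piecewise linear in $(\zeta,t)$. If $t$ exceeds the total mass, then $\zeta^-=\zeta$. If $\zeta(\prec z)<t<\zeta(\preceq z)$, then
\begin{equation}\label{eq:split}
\zeta^-=\zeta|_{\prec z}+\big(t-\zeta(\prec z)\big)\delta_z,\qquad\zeta^+=\zeta|_{\succ z}+\big(\zeta(\preceq z)-t\big)\delta_z .
\end{equation}
These cases cover a dense set of pairs $(\zeta,t)$. Differentiating in each of them gives
\begin{equation}\label{eq:splitlip}
\|\zeta_1^--\zeta_2^-\|_1+\|\zeta_1^+-\zeta_2^+\|_1\le3\|\zeta_1-\zeta_2\|_1+2|t_1-t_2|,
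\end{equation}
where $\zeta_i$ is split at mass $t_i$, and $\|\cdot\|_1$ is the sum of the absolute values of the atoms.

Let $\prec_j$ order the points of $\RR^2$ by $\ip{x}{\theta_j}$, with ties broken by $\ip{x}{\theta_j^\perp}$. For a finitely supported $\mu\in\cP(\Omega)$, put $\mu_\emptyset=\mu$. For $|v|=j-1<k$, let $\mu_{v0}$ and $\mu_{v1}$ be the lower and upper parts of $\mu_v$ at mass $m_{v0}$ for the order $\prec_j$. Each $\mu_v$ has mass $m_v$.

The \emph{pivot} $z_v$ is the last atom of $\mu_{v0}$, and $L_v$ is the line through $z_v$ perpendicular to $\theta_j$. Starting from the triangle $K_\emptyset$, define the cells
\[
K_{v0}=\{x\in K_v:\ip{x-z_v}{\theta_j}\le0\},\qquad K_{v1}=\{x\in K_v:\ip{x-z_v}{\theta_j}\ge0\}.
\]
Then $\mu_v$ is supported in $K_v$, and the cells of each level partition $K_\emptyset$ up to boundaries. Write $D_v$ for the diameter of $K_v$, $|K_v|$ for its area, and $c_v=m_v^{-1}\int x\,d\mu_v$. The step function
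\[
B^\mu=\sum_{|v|=k}c_v\mathbf 1_{S_v}\in L^2(\sigma)
\]
is our approximation of $T_\sigma^\mu$.

The first lemma is a version of the aspect ratio estimate in \cite{deberg13}.

\begin{lemma}\label{lem:fat}
Every cell satisfies $D_v^2\le8\alpha^{-1}|K_v|$. Consequently,
\begin{equation}\label{eq:variance}
\int|x|^2\,d\mu-\|B^\mu\|_\sigma^2=\sum_{|v|=k}\int|x-c_v|^2\,d\mu_v\le Ck^2m_* .
\end{equation}
\end{lemma}
\begin{proof}
The cell is an intersection of half-planes whose boundary lines make pairwise angles of at least $\alpha$. It cannot be a segment of positive length, since two of the lines would then contain that segment. So we may assume that it has interior points.

The endpoints of a diameter are vertices, and they divide the boundary into two arcs. At most one side of the cell makes an angle smaller than $\alpha/2$ with the diameter. Take an arc that contains no such side. It is the graph, over the diameter, of a concave function $f\ge0$ that vanishes at both ends and satisfies $|f'|\ge\tan(\alpha/2)$ almost everywhere. A maximum point of $f$ is at distance at least $D_v/2$ from one of the ends, so $\max f\ge\alpha D_v/4$. By convexity, $|K_v|\ge\alpha D_v^2/8$.

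The sum in \eqref{eq:variance} is at most $m_*\sum_{|v|=k}D_v^2\le8\alpha^{-1}|K_\emptyset|\,m_*$.
\end{proof}

The masses were chosen at random in order to obtain the following independence.

\begin{lemma}\label{lem:pivot}
Fix a finitely supported $\mu$, and let $|v|=j-1<k$. Given $\cF_{j-1}$, the pivot $z_v$ and the direction $\theta_j$ are independent.
\end{lemma}
\begin{proof}
The measure $\mu_v$ is $\cF_{j-1}$-measurable. Given also $\theta_j$, we have $z_v=x$ exactly when $u_jm_v$ lies in a certain subinterval of $(0,m_v]$ of length $\mu_v(\{x\})$. This has probability $\mu_v(\{x\})/m_v$, whatever the value of $\theta_j$.
\end{proof}

Thus, given $\cF_{j-1}$ and $z_v=z$, the expectation of a nonnegative function of $L_v$ is at most $\kappa$ times its expectation for a line $L$ through $z$ with uniformly distributed direction. We use two formulas for such a line. For points $q,w\ne z$,
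\begin{equation}\label{eq:separate}
\PP(L\text{ separates }q\text{ and }w)=\angle qzw/\pi .
\end{equation}
For a segment $J$, let $J^+$ be the segment $[q,z]$ if $L$ meets $J$ in a single point $q\ne z$, and the empty set otherwise. Let $\beta(q)\in[0,\pi]$ be the angle between $z-q$ and a fixed direction vector of $J$. With $|\cdot|$ denoting length,
\begin{equation}\label{eq:create}
\EE\,|J^+|=\frac1\pi\int_J\sin\beta(q)\,dq\le\frac{|J|}\pi .
\end{equation}
Indeed, the length element $dq$ subtends the angle $\sin\beta(q)\,dq/|q-z|$ at $z$. If $z$ lies on the line containing $J$, both sides of the equality vanish.

\subsection{Propagation of a perturbation}

Let $X\subset\Omega$ be finite, let $\mu$ be a probability measure on $X$, and let $a\ne b$ be points of $X$. Almost surely, no $\theta_j$ with $j\ge1$ is perpendicular to a line through two points of $X$. We work on this event, so $L_v\cap X=\{z_v\}$.

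For $i\in\{0,1\}$, define $R_{vi}:X\to X$ by $R_{vi}(x)=x$ if $x$ is strictly on the side of $L_v$ that defines $K_{vi}$, and $R_{vi}(x)=z_v$ otherwise. Put
\[
a_\emptyset=a,\quad b_\emptyset=b,\qquad a_{vi}=R_{vi}(a_v),\quad b_{vi}=R_{vi}(b_v),\qquad\ell_v=|a_v-b_v| .
\]
Both $a_v$ and $b_v$ lie in $K_v\cap X$. We will see that moving mass from $a$ to $b$ in $\mu$ moves mass from $a_v$ to $b_v$ in $\mu_v$. The next lemma is the central estimate.

\begin{lemma}\label{lem:key}
For $0\le n\le k$,
\[
\EE\sum_{|v|=n}\ell_vD_v\le Ck^5|a-b| .
\]
\end{lemma}
\begin{proof}
Write $\ell=|a-b|$, and fix $w\in K_\emptyset\setminus X$. Almost surely $w$ lies on none of the lines $L_v$, so it belongs to exactly one cell $K_{v_j}$ of each level $j$. This cell also contains a point of $X$, so $D_{v_j}>0$. We will show that
\begin{equation}\label{eq:pointwise}
\EE\,\frac{\ell_{v_n}}{D_{v_n}}\le\frac{Ck^3\ell}{|w-a|} .
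\end{equation}
Integration over $w\in K_\emptyset$ then gives $\EE\sum_{|v|=n}\ell_v|K_v|/D_v\le Ck^3\ell$, where cells with $D_v=0$ are omitted. Since $D_v\le Ck^2|K_v|/D_v$ by Lemma~\ref{lem:fat}, this proves the lemma.

\medskip\noindent
{\bf Step 1: a set that carries the perturbation.} Put $I_j=[a,b]\cap K_{v_j}$. We define finite lists $\Gamma_j$ of segments in $K_{v_j}$, starting with the empty list $\Gamma_0$. At step $j$, write $z$ and $L$ for the pivot and the line of $v_{j-1}$. The list $\Gamma_j$ consists of
\begin{itemize}
\item the \emph{old} segments $J\cap K_{v_j}$, for $J$ in $\Gamma_{j-1}$;
\item the \emph{new} segments $J^+$, for $J$ in $\Gamma_{j-1}$ and for $J=I_{j-1}$.
\end{itemize}
Empty sets are discarded, and overlapping segments are kept as separate entries. New segments lie in $L\cap K_{v_{j-1}}\subset K_{v_j}$. Hence each segment of $\Gamma_j$ lies on a line that has all of $K_{v_j}$ on one side. Almost surely, $L$ is not parallel to $[a,b]$ or to any earlier cut.

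Let $\lambda_j$ be the sum of the lengths of the segments in $\Gamma_j$, and let $\gamma_j$ be the corresponding sum over the new segments. Put
\[
r_j=\ell+\gamma_1+\dots+\gamma_j .
\]
Let $E_j$ be the union of $I_j$ and the segments in $\Gamma_j$. Each new segment starts at a point of $E_{j-1}$, so $E_j$ lies in the closed disc of radius $r_j$ around $a$.

We claim that, whenever $a_{v_j}\ne b_{v_j}$, these two points are joined by a path in $E_j$. This is clear for $j=0$. If they are distinct at level $j$, they were distinct at level $j-1$, and by induction they were joined by a path in $E_{j-1}$. At least one endpoint of this path lies in the open half-plane $H$ bounded by $L$ that contains $w$. If the path misses $L$, it lies in $E_j$ and its endpoints are unchanged. Otherwise, each endpoint in $H$ is joined within $E_{j-1}\cap\overline H\subset E_j$ to a point $q\in L$, and $q$ equals $z$ or is joined to $z$ by a new segment. An endpoint outside $H$ is replaced by $z$. This proves the claim.

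Put $\rho=|w-a|/(4k)$. Let $\tau$ be the first $j\ge0$ with $r_j>\rho$, and $\tau=\infty$ if there is none. Then
\begin{equation}\label{eq:stopped}
\ell_{v_n}/D_{v_n}\le r_{\min\{k,\tau\}}/\rho .
\end{equation}
Indeed, if $\tau\le k$, the right side exceeds $1$. If $\tau=\infty$ and $\ell_{v_n}>0$, the claim gives $\ell_{v_n}\le2r_k$ and $D_{v_n}\ge|w-a_{v_n}|\ge|w-a|-\rho\ge3\rho$.

\medskip\noindent
{\bf Step 2: a cut removes almost as much length as it creates.} We show that, on the event $\{\tau>j-1\}$,
\begin{equation}\label{eq:super}
\EE\big[\lambda_j\mathbf 1_{\{\tau>j\}}\,\big|\,\cF_{j-1},z\big]\le\kappa^2\lambda_{j-1}+\ell .
\end{equation}
Suppose first that $|z-a|>\rho$. A new segment would contain $z$ and force $r_j>\rho$. So on $\{\tau>j\}$ there are no new segments, and $\lambda_j\le\lambda_{j-1}$.

Now suppose that $|z-a|\le\rho$. Let $J$ be a segment of positive length in $\Gamma_{j-1}$, and let $q\in J\setminus\{z\}$. The points $z$ and $w$ lie in $K_{v_{j-1}}$, and hence in the same closed half-plane bounded by the line containing $J$. Therefore
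\[
\angle zqw\le\max\{\beta(q),\pi-\beta(q)\}\le\pi-\sin\beta(q).
\]
The angles of the (possibly degenerate) triangle $qzw$ add up to $\pi$, and both $q$ and $z$ are within distance $\rho$ of $a$. It follows that
\begin{equation}\label{eq:angle}
\sin\beta(q)-\angle qzw\le\angle qwz\le2\arcsin\frac1{4k}\le\frac\pi{4k} .
\end{equation}
For a uniformly distributed line through $z$, formulas \eqref{eq:separate}, \eqref{eq:create} and \eqref{eq:angle} give
\[
\EE\big(|J\cap K_{v_j}|+|J^+|\big)=\int_J\Big(1-\frac{\angle qzw}\pi+\frac{\sin\beta(q)}\pi\Big)dq\le\Big(1+\frac1{4k}\Big)|J| ,
\]
and also $\EE|I_{j-1}^+|\le\ell/\pi$. We sum over $J$ and multiply by $\kappa$, as permitted by Lemma~\ref{lem:pivot}. This proves \eqref{eq:super}.

\medskip\noindent
{\bf Step 3: conclusion.} Since $\lambda_0=0$ and $\kappa^{2k}\le e^2$, iterating \eqref{eq:super} gives
\[
\EE\big[\lambda_j\mathbf 1_{\{\tau>j\}}\big]\le e^2j\ell,\qquad0\le j\le k .
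\]
Wherever the pivot lies, \eqref{eq:create} and $\kappa\le\pi$ give $\EE[\gamma_j\mid\cF_{j-1}]\le\lambda_{j-1}+\ell$. Hence
\[
\EE\,r_{\min\{k,\tau\}}=\ell+\sum_{j=1}^k\EE\big[\gamma_j\mathbf 1_{\{\tau>j-1\}}\big]\le Ck^2\ell .
\]
Together with \eqref{eq:stopped}, this is \eqref{eq:pointwise}.
\end{proof}

\begin{proposition}\label{prop:tree}
For finitely supported $\mu,\nu\in\cP(\Omega)$,
\[
\EE\,\|B^\mu-B^\nu\|_\sigma^2\le Ck^6\,W_1(\mu,\nu).
\]
\end{proposition}
\begin{proof}
Put $h_v=c_{v1}-c_{v0}$, so that $|h_v|\le D_v$, and use superscripts to indicate the measure. The mean of $B^\mu$ on $S_v$ is $c_v^\mu$. Orthogonality of martingale differences gives
\[
\|B^\mu-B^\nu\|_\sigma^2=|c_\emptyset^\mu-c_\emptyset^\nu|^2+\sum_{|v|<k}\frac{m_{v0}m_{v1}}{m_v}\,|h_v^\mu-h_v^\nu|^2 .
\]
The first term is at most $W_1(\mu,\nu)^2\le3W_1(\mu,\nu)$.

We bound the sum by a quantity that obeys the triangle inequality, using the Mazur map $\Phi(h)=|h|h$. Expanding both sides shows that
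\[
\ip{\Phi(h)-\Phi(h')}{h-h'}=\frac{|h|+|h'|}2\Big(|h-h'|^2+(|h|-|h'|)^2\Big).
\]
The right side is at least $|h-h'|^3/2$, so $|h-h'|^2\le2|\Phi(h)-\Phi(h')|$. It therefore suffices to prove $\EE\,\Psi(\mu,\nu)\le Ck^6W_1(\mu,\nu)$ for the pseudometric
\[
\Psi(\mu,\nu)=\sum_{|v|<k}\frac{m_{v0}m_{v1}}{m_v}\,|\Phi(h_v^\mu)-\Phi(h_v^\nu)| .
\]
An optimal coupling for $W_1$ consists of finitely many moves of some mass $t$ from a point $a$ to a point $b$. We perform them one at a time. By the triangle inequality, it is enough to show that
\begin{equation}\label{eq:onemove}
\EE\,\Psi(\mu^0,\mu^t)\le Ck^6\,t\,|a-b|
\end{equation}
whenever $\mu^s=\mu^0+s(\delta_b-\delta_a)$, $0\le s\le t$, are probability measures on a finite set $X\subset\Omega$.

For each value of the parameters, the maps $s\mapsto\mu^s_v$ are Lipschitz by \eqref{eq:splitlip}. Fix $s\in(0,t)$, and form the tree of $\mu^s$ together with the points $a_v,b_v$. For $|v|=j-1$, the partial sums of $\mu^s_v$ in the order $\prec_j$ do not depend on $u_j$. So almost surely none of them equals $m_{v0}=u_jm_v$. On this event, \eqref{eq:split} holds with the same pivots in a neighborhood of $s$. The total masses do not depend on $s$, and differentiating \eqref{eq:split} gives $\partial_s\mu^s_{vi}=(R_{vi})_\sharp\,\partial_s\mu^s_v$. By induction,
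\[
\partial_s\mu^s_v=\delta_{b_v}-\delta_{a_v},\qquad\text{and hence}\qquad|\partial_sc_v|=\ell_v/m_v .
\]
Since $|\partial_s\Phi(h_v)|\le2|h_v|\,|\partial_sh_v|$, we obtain
\[
\frac{m_{v0}m_{v1}}{m_v}\,|\partial_s\Phi(h_v)|\le2D_v(\ell_{v0}+\ell_{v1}).
\]
If $L_v$ does not strictly separate $a_v$ and $b_v$, then $\ell_{v0}+\ell_{v1}=\ell_v$. If it does, then
\[
\ell_{v0}+\ell_{v1}=|a_v-z_v|+|b_v-z_v|\le\ell_v+2\,\big|[a_v,b_v]^+\big| .
\]
Lemma~\ref{lem:pivot} and \eqref{eq:create} give $\EE[\ell_{v0}+\ell_{v1}\mid\cF_{|v|}]\le(1+2\kappa/\pi)\ell_v\le3\ell_v$. As $D_v$ is $\cF_{|v|}$-measurable, Lemma~\ref{lem:key} yields
\[
\EE\sum_{|v|<k}\frac{m_{v0}m_{v1}}{m_v}\,|\partial_s\Phi(h_v)|\le6\sum_{n=0}^{k-1}\EE\sum_{|v|=n}\ell_vD_v\le Ck^6|a-b| .
\]
Integrating over $s$ and applying Fubini's theorem proves \eqref{eq:onemove}.
\end{proof}

\subsection{From quantile trees to optimal maps}

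Call a finitely supported measure \emph{tied} for $\sigma$ if it has two distinct atoms $x,x'$ with
\begin{equation}\label{eq:tied}
|\ip{x-x'}{\theta_j}|\le3\eta\,|x-x'|\qquad\text{for some }1\le j\le k .
\end{equation}
Below, $\EE'$ and $\PP'$ refer to sampling from the target measures, with the references held fixed.

\begin{lemma}\label{lem:sampling}
Fix a cluster reference $\sigma$ and $\mu\in\cP(\Omega)$. Let $\hat\mu$ be the empirical measure of $M$ independent samples from $\mu$. Then
\[
\EE'\|T_\sigma^\mu-B^{\hat\mu}\|_\sigma^2\le C\big(k^2m_*+3^kM^{-1/2}+\PP'(\hat\mu\text{ is tied})\big).
\]
\end{lemma}
\begin{proof}
Write $T=T_\sigma^\mu$, and generate the samples as $T(Y_1),\dots,T(Y_M)$, with $Y_l$ independent of law $\sigma$. Put
\[
\tilde\mu_v=\frac1M\sum_{l:\,Y_l\in S_v}\delta_{T(Y_l)},
\]
and let $\tilde m_v$ be its mass. By the variance bound for sample means,
\begin{equation}\label{eq:samplemeans}
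\EE'|\tilde m_v-m_v|\le M^{-1/2},\qquad\EE'\Big|\int x\,d\tilde\mu_v-\int_{S_v}T\,d\sigma\Big|\le\sqrt2\,M^{-1/2}.
\end{equation}

Let $|v|=j-1$, let $x$ be an atom of $\tilde\mu_{v0}$, and let $x'$ be an atom of $\tilde\mu_{v1}$. By \eqref{eq:monotone} and \eqref{eq:clusters}, almost surely $\ip{x'-x}{\theta_j}\ge-3\eta|x'-x|$. If $\hat\mu$ is not tied, this implies $x=x'$ or $x\prec_jx'$. In that case $\tilde\mu_{v0}$ and $\tilde\mu_{v1}$ are the lower and upper parts of $\tilde\mu_v$ at mass $\tilde m_{v0}$.

Let $(\hat\mu_v)$ be the quantile tree of $\hat\mu$, and put $\Delta_j=\sum_{|v|=j}\|\hat\mu_v-\tilde\mu_v\|_1$, so that $\Delta_0=0$. When $\hat\mu$ is not tied, \eqref{eq:splitlip} gives
\[
\Delta_j\le3\Delta_{j-1}+2\sum_{|v|=j-1}|\tilde m_{v0}-m_{v0}| .
\]
By \eqref{eq:samplemeans}, $\EE'[\Delta_k\mathbf 1_{\{\hat\mu\text{ not tied}\}}]\le\sum_{j=1}^k3^{k-j}2^jM^{-1/2}\le2\cdot3^kM^{-1/2}$.

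Let $\bar T$ be obtained by averaging $T$ over each disc $S_v$, $|v|=k$. Both $\bar T$ and $B^{\hat\mu}$ take values in $\Omega$. The last estimate and \eqref{eq:samplemeans} give
\begin{align}
\EE'\|\bar T-B^{\hat\mu}\|_{L^1(\sigma)}&=\EE'\sum_{|v|=k}\Big|\int_{S_v}T\,d\sigma-\int x\,d\hat\mu_v\Big|\notag\\
&\le C\big(3^kM^{-1/2}+\PP'(\hat\mu\text{ is tied})\big).\label{eq:L1}
\end{align}
Finally, orthogonality and the identity $\|T\|_\sigma^2=\EE'\int|x|^2\,d\hat\mu$ give
\begin{align*}
\EE'\|T-B^{\hat\mu}\|_\sigma^2&=\|T\|_\sigma^2-\|\bar T\|_\sigma^2+\EE'\|\bar T-B^{\hat\mu}\|_\sigma^2\\
&\le\EE'\Big[\int|x|^2\,d\hat\mu-\|B^{\hat\mu}\|_\sigma^2\Big]+C\,\EE'\|\bar T-B^{\hat\mu}\|_{L^1(\sigma)} .
\end{align*}
Now apply \eqref{eq:variance} and \eqref{eq:L1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound in \eqref{eq:main} holds for all references. For the upper bound, we leave $k$, $\eta$, $M$ and $N$ free for the moment.

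\medskip\noindent
{\bf Step 1: reduction to empirical measures.} A point $\mathbf x\in\Omega^{2M}$ defines two empirical measures $\hat\mu$ and $\hat\nu$, from its first and last $M$ entries. Put
\[
f_{\mathbf x}(\sigma)=\|B^{\hat\mu}-B^{\hat\nu}\|_\sigma^2\in[0,8].
\]
Given $\mu,\nu\in\cP(\Omega)$, form $\mathbf x$ from $M$ independent pairs drawn from a coupling that is optimal for $W_1$. Then $\EE'W_1(\hat\mu,\hat\nu)\le W_1(\mu,\nu)$. By the triangle inequality and Lemma~\ref{lem:sampling}, every cluster reference satisfies
\begin{equation}\label{eq:reduction}
\|T_\sigma^\mu-T_\sigma^\nu\|_\sigma^2\le3\,\EE'f_{\mathbf x}(\sigma)+C\big(k^2m_*+3^kM^{-1/2}+\PP'(\hat\mu\text{ or }\hat\nu\text{ is tied})\big).
\end{equation}
The law of $\mathbf x$ does not depend on $\sigma$. We will average \eqref{eq:reduction} over $\sigma_1,\dots,\sigma_N$.

\medskip\noindent
{\bf Step 2: a uniform law of large numbers.} Let
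\[
V=\sup_{\mathbf x\in\Omega^{2M}}\Big(\frac1N\sum_{i=1}^Nf_{\mathbf x}(\sigma_i)-\EE f_{\mathbf x}(\sigma)\Big).
\]
This is nonnegative, as one sees by taking $\hat\mu=\hat\nu$. By symmetrization \cite[Lemma 26.2]{shalev14},
\[
\EE V\le2\,\EE\sup_{\mathbf x}\frac1N\sum_{i=1}^Ns_if_{\mathbf x}(\sigma_i),
\]
with independent random signs $s_i$.

Fix the references. Partition $\Omega^{2M}\subset\RR^{4M}$ according to the signs ($-$, $0$ or $+$) of the following affine functions:
\begin{itemize}
\item $\ip{x_l-x_{l'}}{\theta}$ and $\ip{x_l-x_{l'}}{\theta^\perp}$, for $l<l'$ and each of the $Nk$ random directions $\theta$;
\item each coordinate minus each element of $N^{-1}\mathbb Z\cap[-1,1]$.
\end{itemize}
There are $P\le16NkM^2$ such functions. An arrangement of $P$ hyperplanes in $\RR^{4M}$ has at most $(2P+1)^{4M}$ faces, which bounds the number of classes. Within a class, all orders among the labeled points are fixed. So each measure in each tree gives fixed weights to the labeled points, and each barycenter varies by at most $\sqrt2/N$. Hence each $f_{\mathbf x}(\sigma_i)$ varies by at most $C/N$.

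For a finite set $A\subset[0,8]^N$, Massart's lemma \cite[Lemma 26.8]{shalev14} bounds $\EE\max_{f\in A}N^{-1}\sum_is_if_i$ by $8\sqrt{2\log|A|/N}$. Choosing one point from each class, we get
\[
\EE V\le C\sqrt{M\log(2NkM)/N}.
\]
By Proposition~\ref{prop:tree}, for all $\mu,\nu\in\cP(\Omega)$,
\[
\frac1N\sum_{i=1}^N\EE'f_{\mathbf x}(\sigma_i)\le Ck^6W_1(\mu,\nu)+V .
\]

\medskip\noindent
{\bf Step 3: ties.} Let $\mathcal E$ be the event that any two random directions from different references span lines at an angle greater than $3\pi\eta$. The directions have densities at most $2$, so $\PP(\mathcal E^c)\le CN^2k^2\eta$.

If \eqref{eq:tied} holds, the line through $x$ and $x'$ is within an angle $\arcsin(3\eta)\le3\pi\eta/2$ of $\RR\theta_j^\perp$. On $\mathcal E$, a given pair of points can thus cause a tie for at most one reference. For every $\mathbf x$, there are then at most $M^2$ references for which $\hat\mu$ or $\hat\nu$ is tied.

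\medskip\noindent
{\bf Step 4: choice of parameters.} For a sufficiently large absolute constant $C_1$, put
\[
Z_N=\sup_{\mu,\nu\in\cP(\Omega)}\big(d_\bs(\mu,\nu)^2-C_1k^6W_1(\mu,\nu)\big)\ge0 .
\]
By continuity, the supremum may be taken over a countable dense set. Averaging \eqref{eq:reduction} and using Steps 2 and 3 together with \eqref{eq:mstar}, we find
\[
\EE Z_N\le C\Big(k^2\big(\tfrac34\big)^k+\frac{3^k}{\sqrt M}+\sqrt{\frac{M\log(2NkM)}N}+\frac{M^2}N+N^2k^2\eta\Big).
\]
Choose
\[
k=\lceil A_1\log(1/\eps)\rceil,\qquad M=\lceil\eps^{-A_2}\rceil,\qquad N_0=\lceil\eps^{-A_3}\rceil,\qquad\eta=\eps^{A_4},
\]
where the absolute constants $A_1,\dots,A_4$ are taken sufficiently large, in this order. Then $\EE Z_{N_0}\le\eps^2$ for all $0<\eps\le1/4$. Fix $C_0$ such that $2C_1k^6\le C_0\log^6(1/\eps)$ and $N_0\le\eps^{-C_0}$.

For $N\ge N_0$, the quantity $d_\bs^2$ is the average of the corresponding quantities over all subfamilies of $N_0$ references. Hence $\EE Z_N\le\EE Z_{N_0}\le\eps^2$, and Markov's inequality proves part 3.

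For fixed $\mu$ and $\nu$, the number $\bar d:=\EE\,d_\bs(\mu,\nu)^2$ does not depend on $N$. Taking $N=N_0$ gives $\bar d\le C_1k^6W_1(\mu,\nu)+\eps^2$, which proves part 1.

Finally, $d_\bs(\mu,\nu)^2$ is an average of $N$ independent variables with values in $[0,8]$. Since $e^x\le1+2x$ on $[0,1]$, we have $\EE\exp(Nd_\bs^2/8)\le\exp(2N\bar d/8)$. Therefore
\[
\PP\big(d_\bs^2>2\bar d+\eps/2\big)\le e^{-N\eps/16}.
\]
As $2\eps^2\le\eps/2$, this proves part 2 for one pair. A union bound gives the statement for $n$ measures.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x_0,\dots,x_{4g}$ be consecutive points of $G_g$ along half of $\partial\Omega$, so that $x_{4g}=-x_0$. For a reference $\sigma$, let $A_l$ be a half-plane of the form $\{y:\ip{y}{x_l}\le t\}$ with $\sigma(A_l)=1/2$. It is unique up to $\sigma$-null sets, and in this sense $A_{4g}$ is the complement of $A_0$. Hence $\sum_{l<4g}\sigma(A_l\triangle A_{l+1})\ge1$. Write $A^i_l$ for the half-planes of $\sigma_i$. There is then an index $l$ with
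\begin{equation}\label{eq:turn}
\frac1N\sum_{i=1}^N\sigma_i(A^i_l\triangle A^i_{l+1})\ge\frac1{4g}.
\end{equation}
Put $x=x_l$ and $e=x_{l+1}-x_l$. The point $x$ lies on a side of $\Omega$ that is parallel to $e$. So $x$ and $e$ are linearly independent, $|e|=1/g$, and $|x+se|\ge1$ for all $s\in\RR$. The test set consists of the measures constructed below, for all $0\le l<4g$.

\medskip\noindent
{\bf Case 1: $N\ge g$.} Take $\mu=\frac12(\delta_{-x}+\delta_x)$ and $\nu=\frac12(\delta_{-x-e}+\delta_{x+e})$. Then $W_p(\mu,\nu)\le1/g$. On $A^i_l\triangle A^i_{l+1}$, the optimal maps from $\sigma_i$ differ by $|2x+e|\ge2$. By \eqref{eq:turn}, $d_\bs(\mu,\nu)^2\ge1/g$.

\medskip\noindent
{\bf Case 2: $N<g$.} Put $m=N/(4g)$ and
\[
\mu=\tfrac12\delta_{-x}+m\delta_0+(\tfrac12-m)\delta_x,\qquad\nu_\pm=\tfrac12\delta_{-x}+m\delta_{\pm e}+(\tfrac12-m)\delta_x .
\]
Then $W_p(\mu,\nu_\pm)\le m^{1/p}/g$.

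Fix a reference $\sigma$. Each of the three optimal maps divides the plane into a left, a middle and a right cell, corresponding to the atoms in the order written. Let $\chi_\pm$ be the $\sigma$-measure of the set of points whose label (left, middle or right) differs between $\mu$ and $\nu_\pm$. Atoms with different labels are at distance at least $1$, so
\[
\chi_\pm\le\|T_\sigma^\mu-T_\sigma^{\nu_\pm}\|_\sigma^2 .
\]
Put $\chi=\chi_++\chi_-$. We claim that
\begin{equation}\label{eq:claim}
\chi<m\quad\Longrightarrow\quad\sigma(A_l\triangle A_{l+1})\le4\chi .
\end{equation}

The convex potential for $\nu_\pm$ is a maximum of three affine functions with affinely independent gradients $-x$, $\pm e$ and $x$. These three functions agree at a unique point $y_\pm$. Consider the convex cone
\[
\mathcal C=\{y:\ip{y}{e}\ge|\ip{y}{x}|\},\qquad\text{for which}\qquad\mathcal C\cap(-\mathcal C)=\{0\}.
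\]
The middle cells for $\nu_+$ and $\nu_-$ are $P_+=y_++\mathcal C$ and $P_-=y_--\mathcal C$. Each has mass $m$, and its symmetric difference with the middle cell for $\mu$ has mass at most $\chi_\pm$. Thus $\sigma(P_-\setminus P_+)\le\chi$.

If $\chi<m$, then $P_+$ and $P_-$ intersect, so $y_--y_+\in\mathcal C$. The cone $y_+-\mathcal C$ is then contained in $P_-$, and it meets $P_+$ only at $y_+$. Therefore
\[
\sigma(y_+-\mathcal C)\le\chi .
\]
Let $H=\{y:\ip{y-y_+}{x+e}\le0\}$. The left cell for $\nu_+$ is
\[
A'=\{y\in H:\ip{y-y_+}{x}\le0\}.
\]
A point $y\in H\setminus A'$ satisfies $0<\ip{y-y_+}{x}\le-\ip{y-y_+}{e}$, so it lies in $y_+-\mathcal C$. The left cell for $\mu$ is $A_l$. Consequently,
\[
\sigma(A_l\triangle H)\le\sigma(A_l\triangle A')+\sigma(H\setminus A')\le2\chi .
\]
The half-planes $H$ and $A_{l+1}$ have the same normal $x+e$, so one contains the other. This gives
\[
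\sigma(H\triangle A_{l+1})=|\sigma(H)-\tfrac12|\le\sigma(A_l\triangle H)\le2\chi,
\]
and \eqref{eq:claim} follows.

Now let $\chi_i$ be the value of $\chi$ for $\sigma_i$. If $\chi_i\ge m$ for some $i$, then $N^{-1}\sum_i\chi_i\ge m/N=1/(4g)$. Otherwise, \eqref{eq:turn} and \eqref{eq:claim} give $N^{-1}\sum_i\chi_i\ge1/(16g)$. In both cases
\[
d_\bs(\mu,\nu_+)^2+d_\bs(\mu,\nu_-)^2\ge\frac1{16g},
\]
so one of the pairs $(\mu,\nu_+)$ and $(\mu,\nu_-)$ has the required properties.
\end{proof}

\end{document}
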